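\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\AMPC}{\ensuremath{\mathsf{AMPC}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSF}{\operatorname{MSF}}
\newcommand{\member}{\textsc{Member}}
\newcommand{\etal}{\textit{et al.}}
\newcommand{\myparagraph}[1]{\vspace{0.2cm}\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcounter{alg}
\newsavebox{\algbox}
\newenvironment{boxalg}[1]
 {\par\medskip\refstepcounter{alg}\noindent
  \begin{lrbox}{\algbox}\begin{minipage}{0.97\linewidth}
  \textbf{Algorithm \thealg.} #1\par\smallskip\hrule\smallskip}
 {\end{minipage}\end{lrbox}\fbox{\usebox{\algbox}}\par\medskip}
\setlist{topsep=3pt,itemsep=1pt}

\title{Adaptive Massively Parallel Maximal Independent Set\\ via Fresh Permutations}
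\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behnezhad, Dhulipala, Esfandiari, {\L}\k{a}cki, Schudy and Mirrokni defined the \emph{Adaptive Massively Parallel Computation} (\AMPC{}) model and showed that it admits an $O(1)$-round algorithm for maximal independent set. The algorithm uses $O(n^\epsilon)$ space per machine for any constant $\epsilon\in(0,1)$ and linear total space, and it fails with arbitrarily small constant probability. We give a short, self-contained proof of this theorem. Our algorithm draws a new permutation in every iteration, and the analysis reduces to two bounds on expectations. It needs no bound on the recursion depth of the random greedy algorithm.

We also give a short proof of their bound for connectivity and minimum spanning forest: $O(1+\log\log_{T/n}n)$ rounds with high probability, with the same space per machine and total space $O(T)$, for $m+2n\le T\le n^2$. This proof needs no separate treatment of sparse graphs.
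\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithms for MapReduce and related systems are usually studied in the \emph{Massively Parallel Computation} (\MPC{}) model. A machine in this model receives all of its data at the start of a round, so it cannot follow a chain of pointers within the round. Behnezhad \etal{}~\cite{source} lifted this restriction in the \emph{Adaptive Massively Parallel Computation} (\AMPC{}) model, where machines have random read access to the output of the previous round. With $O(n^\epsilon)$ space per machine, they found a maximal independent set (MIS) in $O(1)$ rounds, and connected components and a minimum spanning forest in $O(\log\log n)$ rounds.

Their MIS algorithm fixes one random permutation and repeatedly runs a truncated recursive test for membership in the greedy MIS. The analysis has three parts. A theorem of Yoshida, Yamamoto and Ito~\cite{yyi} bounds the total number of recursive calls. An adaptation of an argument of Blelloch, Fineman and Shun~\cite{bfs} bounds the recursion depth by $O(\log^2 n)$. Finally, an induction over the iterations uses the depth bound to compare truncated query sequences with untruncated ones.

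Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{dmm26} recently simplified the first part, and Mitrovi\'c and Sheu~\cite{ms26} sharpened the second to $O(\log n)$ by a longer argument. The simplest earlier proof that we know of is therefore the one in~\cite{source}, with~\cite{dmm26} in place of~\cite{yyi}. It still has all three parts. Here we show that the last two can be replaced by one short count of edges.

\subsection{Our contribution}

We give a new proof of the MIS theorem of~\cite{source} (Theorem~\ref{thm:mis}), with the same bounds on rounds, space and failure probability. In each iteration we run the membership test from every vertex and cut it off after $k$ calls. We keep the vertices shown to be in the MIS, delete them and their neighbors, and start again with a \emph{new} permutation. The main observation is that on any graph with $n$ vertices and $m$ edges, the expected number of edges left by one iteration is at most
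\[
   \frac{2+\ln n}{\sqrt k}\cdot m .
\]
For $k\approx n^{\epsilon/2}$, it follows that $O(1/\epsilon)$ iterations suffice. We prove every fact about the random greedy algorithm that we use.

We also reprove the connectivity and minimum spanning forest bounds of~\cite{source} (Theorem~\ref{thm:msf}). There, sparse inputs first go through a vertex-reduction algorithm taken from a separate manuscript. A small change in the choice of leaders makes this stage unnecessary. Figure~\ref{fig:compare} compares the proofs.

\begin{figure}[h]
\centering\small
\begin{tabular}{l|l|l}
\toprule
\textbf{Ingredient} & \textbf{Earlier proof} & \textbf{This paper}\\
\midrule
MIS: total number of calls & \cite{yyi} or \cite{dmm26} & Lemma~\ref{lem:calls}, condensing \cite{dmm26}\\
MIS: recursion depth & \cite{bfs} adapted in \cite{source}, or \cite{ms26} & not needed\\
MIS: number of iterations & induction on query sequences & Lemma~\ref{lem:edges}\\
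\midrule
Connectivity: sparse graphs & separate \MPC{} algorithm & not needed\\
Connectivity: leaders & sampling, for degree $\Omega(\log n)$ & Lemma~\ref{lem:leaders}\\
\bottomrule
\end{tabular}
\caption{What the earlier proofs and the present proofs rely on.}\label{fig:compare}
\end{figure}

The potential function in Lemma~\ref{lem:calls} is due to Dalirrooyfard \etal{}~\cite{dmm24,dmm26}: it counts what they call dangerous paths. We only rewrite it with one counter per vertex, which removes the bookkeeping of paths and gives a bound for each step of the greedy algorithm. Drawing a new permutation in every iteration is Luby's idea~\cite{luby}, and for $k=1$ our iteration is his. Truncated membership tests also appear in~\cite{lry,abgr}, which bound the number of undecided vertices in terms of the maximum degree, and in~\cite{dmm24}, which bounds the extra cost of a correlation clustering. The new ingredient is Lemma~\ref{lem:edges}, which bounds the number of undecided \emph{edges}. One step of its proof is an averaged form of the well-known degree reduction property of the greedy algorithm~\cite{bfs}.

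For connectivity we keep the structure of~\cite{source}, whose growing budgets come from Andoni \etal{}~\cite{andoni}. Treating leader selection as a hitting set problem, with frequent elements handled separately, follows work on deterministic \MPC{} connectivity~\cite{cc,fgg}. Faster \AMPC{} algorithms are known under other space guarantees: $O(1)$ rounds with total space $O(m+n\log^2n)$~\cite{practice}, using the algorithm of~\cite{source} as a subroutine, and, for connectivity, $2^{O(\log^*n)}$ rounds with linear space in expectation~\cite{latypov}.

The algorithm of~\cite{source} returns the greedy MIS of a single permutation. This property is not part of their theorem, and our algorithm does not have it. We do not revisit their results on cycles, forests and 2-edge connectivity.

\subsection{Organization of the Paper}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:prelims} lists the standard tools that we use. The MIS theorem is proved in Section~\ref{sec:mis}. Section~\ref{sec:msf}, which is independent of it, treats connectivity and minimum spanning forest.

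\section{The Adaptive Massively Parallel Computation (\AMPC{}) Model}\label{sec:model}

We use the model of~\cite{source} unchanged. There are $P$ machines with $O(S)$ words of space each, so the total space is $O(PS)$. They communicate through a sequence of data stores $\mathcal D_0,\mathcal D_1,\dots$, which hold key-value pairs of constant size. The input is in $\mathcal D_0$. During round $i$, a machine may make $O(S)$ \emph{queries} to $\mathcal D_{i-1}$ and $O(S)$ writes to $\mathcal D_i$. It may choose each query after seeing the answers to the earlier ones. Local computation is free. If a machine is about to exceed its limits, we abort the run and count it as a failure.

\section{Preliminaries}\label{sec:prelims}

The input is a simple undirected graph with $n$ vertices and $m$ edges, and its size is $n+m$. We write $N(v)$ for the set of neighbors of $v$ and $\deg(v)=|N(v)|$. Throughout, $\epsilon\in(0,1)$ is a constant and $S=\lceil n^\epsilon\rceil$. The algorithms may assume that $n$ exceeds a suitable constant, since smaller inputs fit on one machine. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$.

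\myparagraph{Standard primitives.}
Sorting and prefix sums on $M\le n^{O(1)}$ items take $O(1)$ rounds and $O(M)$ total space, already in \MPC{}~\cite{goodrich,gsz}. Within the same bounds we can therefore build sorted adjacency lists, delete marked vertices and their neighbors, count occurrences, rename endpoints and remove duplicates.

\myparagraph{Concentration.}
We use two textbook inequalities (see~\cite{dp}).
\begin{itemize}
\item \emph{Chernoff.} If $Z$ is a sum of independent random variables with values in $[0,k]$ and $\E[Z]\le\mu$, then $\Pr[Z\ge2\mu]\le\exp(-\mu/(3k))$.
\item \emph{McDiarmid.} If $Z$ is a function of $h$ independent random variables, and changing any one of them changes $Z$ by at most $c$, then $\Pr[Z\ge\E[Z]+\lambda]\le\exp(-2\lambda^2/(hc^2))$ for all $\lambda>0$.
\end{itemize}

\section{Maximal Independent Set}\label{sec:mis}

The following is Theorem~2 of~\cite{source}.

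\begin{theorem}\label{thm:mis}
Let $\epsilon,\eta\in(0,1)$ be constants. A randomized \AMPC{} algorithm computes a maximal independent set with probability at least $1-\eta$ in $O(1)$ rounds, using $O(n^\epsilon)$ space per machine and $O(m+n)$ total space.
\end{theorem}

Isolated vertices belong to every MIS and can be set aside. Then $n\le 2m$, and the total space takes the form $O(m)$ used in~\cite{source}.

Given an ordering $x_1,\dots,x_n$ of the vertices, the greedy algorithm builds an MIS $I$ in $n$ \emph{steps}. In step $t$ it adds $x_t$ to $I$, unless a neighbor of $x_t$ is already there. By induction on the position of $v$, the following test of Nguyen and Onak~\cite{no} returns true exactly when $v\in I$.

\begin{boxalg}{$\member(v)$}
\begin{enumerate}[leftmargin=*]
\item For each neighbor $u$ of $v$ that precedes $v$, from earliest to latest: if $\member(u)$ returns true, return false.
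\item Return true.
\end{enumerate}
\end{boxalg}

Let $q(v)$ be the number of calls made in evaluating $\member(v)$, including the first one. Nothing is cached, so repeated calls are counted each time. Given an integer $k\ge1$, we call $v$ \emph{light} if $q(v)\le k$ and \emph{heavy} otherwise.

\begin{boxalg}{$\textsc{RestartedGreedy}(G)$}\label{alg:mis}
Let $k=\lceil n^{\epsilon/2}\rceil$. Repeat the following $L=\lceil15/\epsilon\rceil+1$ times on the remaining graph.
\begin{enumerate}[leftmargin=*]
\item Order the vertices uniformly at random.
\item For every vertex $v$, run $\member(v)$, and abandon the run if it needs more than $k$ calls.
\item Output the vertices whose run returned true. Delete them and their neighbors.
\end{enumerate}
\end{boxalg}

Each iteration outputs an independent set and deletes its neighbors. So the whole output is independent, and it is maximal if no vertex remains at the end. Moreover, \emph{an iteration deletes every light vertex}. Indeed, a light $v\in I$ is output. A light $v\notin I$ calls some neighbor $u\in I$, which is output because $q(u)<q(v)$. It therefore suffices to bound the total number of calls and the number of edges between heavy vertices.

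\myparagraph{One iteration.}
Until the end of Lemma~\ref{lem:edges}, consider any graph with $n\ge1$ vertices and $m$ edges, and a uniformly random ordering $x_1,\dots,x_n$. Let $U_t=\{x_t,\dots,x_n\}$. Let $A_t$ consist of the vertices of $U_t$ with no neighbor in $I\cap\{x_1,\dots,x_{t-1}\}$; these are the vertices still available before step $t$. Put
\[
N_t(v)=N(v)\cap A_t,\qquad d_t(v)=|N_t(v)|.
\]
The sets $A_t$ shrink as $t$ grows, and $x_t\in I$ if and only if $x_t\in A_t$. The definitions give two facts.
\begin{enumerate}[label=(\alph*)]
\item A vertex $v\in A_t$ is missing from $A_{t+1}$ if and only if $x_t\in\{v\}\cup N_t(v)$.
\item $\member(v)$ directly calls $\member(x_t)$ if and only if $v\in N_t(x_t)$. Both sides say that $x_t$ is an earlier neighbor of $v$ and that no neighbor of $v$ before $x_t$ lies in $I$.
\end{enumerate}
By (b), we can accumulate $q(v)$ as the greedy algorithm runs. Define
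\[
q_t(v)=1+\sum_{s<t\,:\;v\in N_s(x_s)}q(x_s),
\]
so that $q_1(v)=1$, $q_{n+1}(v)=q(v)$ and $q_t(x_t)=q(x_t)$. Step $t$ adds $q(x_t)$ to exactly $d_t(x_t)$ of these counters. The prefix $x_1,\dots,x_{t-1}$ determines $U_t$, $A_t$ and $q_t$, and given this prefix, $x_t$ is uniform in $U_t$.

\begin{lemma}\label{lem:calls}
For every step $t$ we have $\E[q(x_t)\,d_t(x_t)]\le 2m/n$. Consequently, $\E[\sum_v q(v)]\le n+2m$.
\end{lemma}

\begin{proof}
Let $\Phi_t=\sum_{u\in U_t}q_t(u)\,d_t(u)$. Condition on $x_1,\dots,x_{t-1}$ and put $r=|U_t|=n-t+1$. The conditional expectation of $q(x_t)\,d_t(x_t)$ is $\Phi_t/r$. Since $\Phi_1/n=2m/n$, it is enough to show that $\E[\Phi_t]/|U_t|$ does not increase with $t$.

Separate the old values of the counters from their increments in step $t$. Using $U_{t+1}\subseteq U_t$ and $d_{t+1}\le d_t$, we get
\[
\Phi_{t+1}\;\le\;\sum_{u\in U_t}\sum_{v\in N_t(u)}q_t(u)\Big(\mathbf 1[v\in A_{t+1}]+\mathbf 1[x_t=u]\,d_t(v)\Big).
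\]
By (a), the expression in parentheses has conditional expectation
\[
1-\frac{1+d_t(v)}{r}+\frac{d_t(v)}{r}=\frac{r-1}{r}.
\]
So for $t<n$ the conditional expectation of $\Phi_{t+1}/(r-1)$ is at most $\Phi_t/r$, as required. The second claim follows from $\sum_v q(v)=n+\sum_t q(x_t)\,d_t(x_t)$.
\end{proof}

Lemma~\ref{lem:calls} implies that few vertices become heavy early. A vertex that becomes heavy late has stayed available for a long time, so it is unlikely to have many available neighbors. The next proof multiplies these two estimates, and the time cancels.

\begin{lemma}\label{lem:edges}
For every integer $k\ge1$, the expected number of edges with two heavy endpoints is at most $m(2+\ln n)/\sqrt k$.
\end{lemma}

\begin{proof}
For a heavy vertex $v$, let $\tau(v)$ be the first step $t$ with $q_{t+1}(v)>k$. The counter of $v$ grows in this step, so $v\in A_{\tau(v)}$. If $u$ and $v$ are adjacent heavy vertices with $\tau(v)\le\tau(u)$, then $u\in A_{\tau(u)}\subseteq A_{\tau(v)}$. Hence the number of edges with two heavy endpoints is at most $\sum_{v\text{ heavy}}d_{\tau(v)}(v)$.

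For every vertex $v$, define
\[
X_v=\sum_{t\,:\;v\in A_t}\frac{d_t(v)}{n},
\qquad
Y_v=\sum_{t\,:\;v\in N_t(x_t)}\frac nt\,q(x_t).
\]
By (a), the event ``$v\in A_t$ and $x_t\in N_t(v)$'' occurs for at most one $t$. Given $x_1,\dots,x_{t-1}$, its probability is at least $\mathbf 1[v\in A_t]\,d_t(v)/n$. This gives the first bound below, and Lemma~\ref{lem:calls} gives the second:
\begin{equation}\label{eq:means}
\E[X_v]\le1,
\qquad
\E\Big[\sum_vY_v\Big]=\sum_{t=1}^n\frac nt\,\E[q(x_t)\,d_t(x_t)]\le2m(1+\ln n).
\end{equation}

Now let $v$ be heavy and write $\tau=\tau(v)$. For all $t\le\tau$ we have $v\in A_t$ and $d_t(v)\ge d_\tau(v)$. Keeping only the terms with $t\le\tau$ in the two sums, we obtain
\[
X_v\ge\frac\tau n\,d_\tau(v),
\qquad
Y_v\ge\frac n\tau\,\big(q_{\tau+1}(v)-1\big)\ge\frac n\tau\,k .
\]
Thus $d_\tau(v)\le X_vY_v/k$. Since also $d_\tau(v)\le\deg(v)$,
\[
d_\tau(v)\le\sqrt{\frac{\deg(v)X_v\,Y_v}{k}}\le\frac{\deg(v)X_v+Y_v}{2\sqrt k}.
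\]
The right-hand side is nonnegative for every vertex. By~\eqref{eq:means}, its sum over all vertices has expectation at most $\big(2m+2m(1+\ln n)\big)/(2\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
From now on $n$ and $m$ refer to the input graph. Each iteration of Algorithm~\ref{alg:mis} uses a new ordering, so both lemmas apply to the remaining graph, conditionally on all earlier iterations.

\emph{Termination.} Only heavy vertices survive an iteration. By Lemma~\ref{lem:edges}, each iteration multiplies the expected number of edges by at most $(2+\ln n)/\sqrt k$, which is at most $n^{-\epsilon/5}$ for large $n$. After $L-1\ge15/\epsilon$ iterations this expectation is at most $n^2\cdot n^{-3}$. So with probability at least $1-1/n$ no edge is left, and then the last iteration outputs all remaining vertices.

\emph{Implementation.} Let $T=(2L/\eta)(n+2m)$ and use $P=\lceil T/S\rceil$ machines, so that the total space is $O(m+n)$. For Step~1, each vertex draws a uniform key from $\{1,\dots,n^3\}$. The keys are distinct with probability at least $1-1/n$, and given this they define a uniform ordering. We store the adjacency lists sorted by key. This and Step~3 use only the standard primitives.

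For Step~2, we send each vertex to an independent, uniformly random machine. That machine performs the run from $v$ within one round, by reading the sorted lists one entry at a time. The run takes $O(c_v)$ queries and space, where $c_v=\min\{q(v),k\}$.

By Lemma~\ref{lem:calls} and Markov's inequality, $\sum_v c_v\le T$ except with probability $\eta/(2L)$. Fix an ordering for which this holds. The sum of $c_v$ over the vertices sent to a given machine is a sum of independent variables in $[0,k]$, with mean at most $S$. By the Chernoff bound, it is below $2S$ on all machines except with probability $P\exp(-S/(3k))=o(1)$.

Each of the $L=O(1/\epsilon)$ iterations thus takes $O(1)$ rounds. The total failure probability is at most $\eta/2+o(1)$, which is at most $\eta$ for large $n$.
\end{proof}

\section{Connectivity and Minimum Spanning Forest}\label{sec:msf}

We now turn to Theorems~3 and~4 of~\cite{source}. The total space is $O(T)$, where $m+2n\le T\le n^2$. Each edge has a weight that fits in $O(1)$ words, and ties are broken by the identifiers of the input edges. Every graph $H$ below then has a unique minimum spanning forest $\MSF(H)$. We use the two usual rules: the lightest edge leaving a vertex set belongs to $\MSF(H)$, and an edge lies outside $\MSF(H)$ if and only if its endpoints are connected by lighter edges.

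As in~\cite{source}, every vertex grows a small tree by Prim's algorithm and picks a leader in that tree. If the leaders are simply sampled and the trees have constant size, progress need not hold w.h.p., because a few vertices may lie in most of the trees. We make all such vertices leaders. After that, no single coin has much influence.

\begin{boxalg}{$\textsc{PrimAndMerge}(G)$}\label{alg:msf}
Let $H$ be $G$ without its isolated vertices. While $H$ has $h>n^{\epsilon/2}$ vertices:
\begin{enumerate}[leftmargin=*]
\item Let $\beta=\min\{(T/h)^{1/4},\,n^{\epsilon/20}\}$ and $b=4\lceil\beta\rceil$.
\item For each vertex $v$, start with $B_v=\{v\}$. While $|B_v|<b^2$ and some edge leaves $B_v$, output the lightest such edge and add its other endpoint to $B_v$. Call $v$ \emph{full} if $|B_v|=b^2$ at the end.
\item Call $u$ \emph{popular} if $u\in B_v$ for more than $b^3$ vertices $v$. Sample each vertex independently with probability $1/b$. The \emph{leaders} are the vertices that are popular or sampled.
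\item If $v$ is full, let $f(v)$ be a leader in $B_v$, or $v$ itself if there is none. Otherwise $B_v$ is the component of $v$; let $f(v)$ be its smallest vertex.
\item Merge each nonempty class $f^{-1}(w)$ into one vertex named $w$. Delete loops, all but the lightest of any parallel edges, and then isolated vertices. Replace $H$ by the result.
\end{enumerate}
Finally, output $\MSF(H)$, computed on one machine.
\end{boxalg}

Edges keep their original identities throughout. The final graph is simple, so it has at most $n^\epsilon$ edges and fits on one machine. In the next two lemmas, $H'$ is the graph that one iteration produces from $H$.

\begin{lemma}\label{lem:merge}
Let $F$ be the set of edges output in the iteration. Then vertices in the same class are connected in $F$, and $\MSF(H)=F\cup\MSF(H')$.
\end{lemma}

\begin{proof}
The edges output by $v$ connect $v$ to $f(v)$, which proves the first claim. Each of them is the lightest edge leaving some set, so $F\subseteq\MSF(H)$. The deletions in Step~5 do not change the minimum spanning forest, so we may ignore them.

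If $e\notin\MSF(H)$, its endpoints are connected by lighter edges. This stays true after merging, so $e\notin\MSF(H')$. If $e\in\MSF(H)\setminus F$, let $C$ be the vertex set of one of the two parts into which removing $e$ splits its tree. Then $e$ is the lightest edge leaving $C$. No edge of $F$ leaves $C$, so $C$ is a union of classes. Hence $e$ is also the lightest edge leaving the image of $C$, and $e\in\MSF(H')$.
\end{proof}

\begin{lemma}\label{lem:leaders}
With probability at least $1-\exp(-2h/b^8)$, the graph $H'$ has at most $4h/b$ vertices.
\end{lemma}

\begin{proof}
A component with fewer than $b^2$ vertices is merged into one vertex and deleted. All other vertices are full. Call a full vertex $v$ \emph{missed} if $B_v$ contains no leader. Then $H'$ has at most
\[
Z=\#\text{popular}+\#\text{sampled}+\#\text{missed}
\]
vertices. Since $\sum_v|B_v|\le hb^2$, at most $h/b$ vertices are popular. A full vertex is missed with probability at most $(1-1/b)^{b^2}\le e^{-b}\le1/b$. Thus $\E[Z]\le3h/b$.

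Adding a vertex $u$ to the sample raises the second term of $Z$ by one. It lowers the third term by at most $b^3$ if $u$ is not popular, and leaves it unchanged if $u$ is popular. So each of the $h$ coins changes $Z$ by at most $b^3$. McDiarmid's inequality with $\lambda=h/b$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:msf}
Let $\epsilon\in(0,1)$ be a constant and let $m+2n\le T\le n^2$. The minimum spanning forest and the connected components can be computed w.h.p.\ in $O(1+\log\log_{T/n}n)$ rounds of \AMPC{}, using $O(n^\epsilon)$ space per machine and $O(T)$ total space.
\end{theorem}

\begin{proof}
\emph{Correctness.} By Lemma~\ref{lem:merge}, the edges output by Algorithm~\ref{alg:msf} form $\MSF(G)$; we remove duplicates after each iteration. By the same lemma, vertices are merged only within components. To label the components, each input vertex records the name of the vertex of $H$ that currently contains it. This name always belongs to its own component of $G$. A vertex deleted as isolated represents a whole component, and the last machine labels the remaining components.

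\emph{Number of iterations.} In every iteration $h>n^{\epsilon/2}$ and $4\beta\le b\le8\beta\le8n^{\epsilon/20}$. By Lemma~\ref{lem:leaders}, the number of vertices drops by a factor of at least $\beta$, except with probability $\exp(-\Omega(n^{\epsilon/10}))$. Suppose that it does so each time. The ratio $\rho=T/h$ starts at $T/n\ge2$ or more. While $\rho<n^{\epsilon/5}$, an iteration raises it to at least $\rho^{5/4}$, so this stage lasts $O(1+\log\log_{T/n}n)$ iterations. Afterwards $h$ drops by a factor of $n^{\epsilon/20}$ per iteration, so at most $\lceil20/\epsilon\rceil$ more are needed. A union bound over this many iterations shows that the bound holds w.h.p.

\emph{Implementation.} Sort the adjacency lists by weight. To grow $B_v$, keep for each $u\in B_v$ a pointer to the first entry in the list of $u$ that leads outside $B_v$. As $H$ is simple, each pointer passes fewer than $b^2$ entries. So Step~2 takes $O(b^4)$ queries, writes and space per vertex. We have $b^4=O(S)$ and $hb^4=O(T)$. Hence Step~2 takes one round if the vertices are spread evenly over $\lceil T/S\rceil$ machines. The other steps apply the standard primitives to the vertices, the edges and the $O(T)$ pairs $(v,u)$ with $u\in B_v$. Each iteration therefore takes $O(1)$ rounds.
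\end{proof}

\section{Conclusion and Open Problems}

With a new permutation in every iteration, the constant-round MIS theorem of Behnezhad \etal{} can be proved in the way Luby's algorithm is usually analyzed, by counting the edges that survive one iteration. Two questions remain. We made no attempt to optimize Lemma~\ref{lem:edges}; does it hold with the bound $O(m/k)$? Also, the constant failure probability in Theorem~\ref{thm:mis} comes only from applying Markov's inequality to the total number of calls. Is there an equally short proof that gives linear total space and $O(1)$ rounds with high probability?

\begin{thebibliography}{99}\small

\bibitem{andoni} A.~Andoni, Z.~Song, C.~Stein, Z.~Wang, and P.~Zhong. Parallel graph connectivity in log diameter rounds. In \emph{FOCS}, 2018. arXiv:1805.03055.

\bibitem{abgr} A.~Azarmehr, S.~Behnezhad, A.~Ghafari, and R.~Rubinfeld. Stochastic matching via in-n-out local computation algorithms. In \emph{STOC}, 2025. arXiv:2411.08805.

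\bibitem{source} S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\k{a}cki, W.~Schudy, and V.~Mirrokni. Massively parallel computation via remote memory access. In \emph{SPAA}, 2019. Theorem numbers refer to arXiv:1905.07533.

\bibitem{practice} S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\k{a}cki, V.~Mirrokni, and W.~Schudy. Parallel graph algorithms in constant adaptive rounds: Theory meets practice. \emph{PVLDB}, 2020. arXiv:2009.11552.

\bibitem{bfs} G.~Blelloch, J.~Fineman, and J.~Shun. Greedy sequential maximal independent set and matching are parallel on average. In \emph{SPAA}, 2012. arXiv:1202.3205.

\bibitem{cc} S.~Coy and A.~Czumaj. Deterministic massively parallel connectivity. In \emph{STOC}, 2022. arXiv:2108.04102.

\bibitem{dmm24} M.~Dalirrooyfard, K.~Makarychev, and S.~Mitrovi\'c. Pruned Pivot: Correlation clustering algorithm for dynamic, parallel, and local computation models. In \emph{ICML}, 2024. arXiv:2402.15668.

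\bibitem{dmm26} M.~Dalirrooyfard, K.~Makarychev, and S.~Mitrovi\'c. A simple average-case analysis of recursive randomized greedy MIS. arXiv:2604.01462, 2026.

\bibitem{dp} D.~Dubhashi and A.~Panconesi. \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.

\bibitem{fgg} M.~Fischer, J.~Giliberti, and C.~Grunau. Improved deterministic connectivity in massively parallel computation. In \emph{DISC}, 2022. arXiv:2206.01568.

\bibitem{goodrich} M.~T. Goodrich. Communication-efficient parallel sorting. \emph{SIAM Journal on Computing}, 29(2):416--432, 1999.

\bibitem{gsz} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{latypov} R.~Latypov, J.~{\L}\k{a}cki, Y.~Maus, and J.~Uitto. Adaptive massively parallel connectivity in optimal space. In \emph{SPAA}, 2023. arXiv:2302.04033.

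\bibitem{lry} R.~Levi, R.~Rubinfeld, and A.~Yodpinyanee. Local computation algorithms for graphs of non-constant degrees. In \emph{SPAA}, 2015. arXiv:1502.04022.

\bibitem{luby} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM Journal on Computing}, 15(4):1036--1053, 1986.

\bibitem{ms26} S.~Mitrovi\'c and W.-H. Sheu. Tight query depth of recursive randomized greedy MIS. arXiv:2611.29854, 2026.

\bibitem{no} H.~N. Nguyen and K.~Onak. Constant-time approximation algorithms via local improvements. In \emph{FOCS}, 2008.

\bibitem{yyi} Y.~Yoshida, M.~Yamamoto, and H.~Ito. An improved constant-time approximation algorithm for maximum matchings. In \emph{STOC}, 2009.

\end{thebibliography}
\end{document}
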